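# The Price of Starting from a Minimum Sensor Placement in Robust Observability of Structured Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

A network can be protected against failures in two steps: install a minimum placement of dedicated sensors that ensures structural observability, and then add as few back-ups as possible. We ask how many more sensors this can require than an optimal robust design. We assume unit costs, at most one sensor per state variable, and an exact second step. For one sensor failure, the worst-case ratio is exactly 5/3 if the first placement is arbitrary, and exactly 7/6 if it is chosen as well as possible. A first placement and back-ups within 3/2 of the optimum can be found in polynomial time. For one link failure, the worst-case ratio is 2 even for the best first placement. For $k$ sensor failures, the ratio for the best first placement is $1+\Theta(1/k)$ when all back-ups are added at once. In contrast, if the tolerance is raised one failure at a time, each time optimally, the worst-case ratio is $\Theta(k)$. This happens in connected undirected networks, for every first placement and every way of breaking ties.

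# 1 INTRODUCTION

Sensing infrastructure is often built in stages. A network first receives the fewest sensors that make it observable, and redundancy is added later, with the original sensors left in place. The first stage is solvable in polynomial time for structured systems [2], which also makes it a convenient starting point for algorithms.

Liu, Pequito, Kar, Sinopoli and Aguiar [1] proposed such a two-step design for the loss of one sensor or one link. Their guarantees compare the output with the best robust placement *that contains the first placement*, and their examples show that the choice of the first placement matters. This leaves a basic question: how far from the true optimum can the first step put the designer, and can a good choice avoid the loss?

The networks in this paper are linear time-invariant systems

$$\dot x(t)=Ax(t),\qquad y(t)=\mathbb I_n(\mathcal J)x(t), \tag{1}$$

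where only the zero pattern of $A\in\mathbb R^{n\times n}$ is known, and $\mathbb I_n(\mathcal J)$ consists of the rows of the identity indexed by $\mathcal J$. Thus each sensor measures one state variable, and no variable carries two sensors.

*Related Work*

Results on actuators apply to sensors by duality. The graph criterion for structural controllability is due to Lin [3]. Guo et al. [4] reduce the choice of back-ups for a prescribed actuator placement to a hitting set problem. As in [1], the first placement is taken as given. Bentert et al. [5] study the parameterized complexity of fault-tolerant spanning sets in matroids.

The closest work is that of Wang and Dong [6], who give a polynomial-time 3/2-approximation for one actuator failure, the best published ratio that we know. Their output need not contain a minimum placement. We use their algorithm in Theorem 3, and the counting inequality in the proof of Lemma 2 also appears in their analysis.

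A conflict between optimality at two levels was quantified for matchings by Mkrtchyan, Musoyan and Tserunyan [7]. They showed that a maximum matching can be larger, by a tight factor of 5/4, than every matching in a largest union of two matchings. We are not aware of tight bounds of this kind for sensor placement. ○

This paper makes three contributions. First, we determine the exact worst-case price of the two-step design for one failure: 5/3 or 7/6 for a sensor, according to whether the first placement is arbitrary or best possible, and 2 for a link in both cases. Second, we show that the ratio 3/2 of [6] can be attained in polynomial time by a solution that contains a minimum placement. Third, for $k$ sensor failures, we show that a single upgrade from the best first placement is asymptotically free, whereas $k$ successive optimal upgrades can lose a factor of order $k$.

Section 2 states the problems and Section 3 collects the tools. Section 4 contains the results, whose proofs are in the Appendix. Section 5 works through an example, and Section 6 lists open questions.

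# 2 PROBLEM FORMULATION

Let $\mathcal X$ be the set of state variables. Following [1], a set $F\subseteq\mathcal X$ is a *feasible solution* if measuring it makes (1) structurally observable. It is a *minimal feasible solution* if it also has the least possible cardinality, which we denote by $p$. For brevity, we call a minimal feasible solution a *seed*.

A set is *$k$-robust* if it remains feasible after the removal of any $k$ or fewer of its elements. It is *$l$-robust* if it is feasible and remains so when any one nonzero entry of $A$ is set to zero. We write $\sigma_k$ and $\lambda$ for the least sizes of a $k$-robust and an $l$-robust set. We write $\sigma_k(F)$ and $\lambda(F)$ for the least sizes of such sets that contain $F$. An exact second step applied to the seed $F$ therefore ends with $\sigma_k(F)$ or $\lambda(F)$ sensors in total. Every statement about $\sigma_k$ assumes that a $k$-robust set exists.

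$\mathcal P_1$ *Price of the seed:* Over all networks, how large can $\sigma_k(F)/\sigma_k$ and $\lambda(F)/\lambda$ be, when $F$ is an arbitrary seed and when $F$ is the best seed?

The second step can also be repeated. An *upgrade sequence* is a chain $F_0\subseteq F_1\subseteq\dots\subseteq F_k$ in which $F_0$ is a seed and each $F_{j+1}$ is a smallest $(j+1)$-robust set containing $F_j$.

$\mathcal P_2$ *Price of successive upgrades:* Over all networks, how large can $|F_k|/\sigma_k$ be?

Adding an optimal robust set to $F$ shows that the ratios in $\mathcal P_1$ are at most 2. Applying the same argument at each upgrade gives $|F_k|\le(k+1)\sigma_k$.

# 3 PRELIMINARIES AND TERMINOLOGY

The *state digraph* has vertex set $\mathcal X$ and an edge $(x_i,x_j)$ whenever $A_{ji}$ is a free parameter. The network is *undirected* if the pattern of $A$ is symmetric. A *sink* is a strongly connected component that no edge leaves, and $q$ denotes the number of sinks.

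For $S\subseteq\mathcal X$, let $\mathcal N(S)$ be the set of out-neighbors of $S$. We call $S$ a *contraction* if $|\mathcal N(S)|<|S|$, and we call an inclusion-minimal contraction a *circuit*. By Hall's theorem, a set contains no circuit exactly when its vertices can be matched to distinct out-neighbors. Lin's criterion, applied after each admissible failure, takes the following form.

**Lemma 1** ([3], [2]). *A set is feasible if and only if it meets every circuit and every sink. It is $k$-robust if and only if it has at least $k+1$ elements in every circuit and every sink.* □

In particular, $\sigma_k\ge(k+1)q$.

The sets containing no circuit are the independent sets of a transversal matroid on $\mathcal X$ [8]. We call the complement of a basis of this matroid a *tip set*. These are the sets of tips of the minimum path and cycle decompositions used in [1]. We need three standard facts.

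- A set meets every circuit if and only if it contains a tip set.
- If $B$ is a tip set and $b\in B$, then there is exactly one circuit $C_b$ with $C_b\cap B=\{b\}$.
- For every $x\in C_b$, the set $B-b+x$ is again a tip set.

Thus $C_b-b$ is the set of *tip-alternatives* to $b$ in the terminology of [1]. Every circuit other than the $C_b$ meets $B$ at least twice. Consequently,

$$R\supseteq B\text{ is 1-robust}\iff R\text{ has two elements in every }C_b\text{ and in every sink.} \tag{2}$$

Our lower bounds for $\mathcal P_1$ with sensor failures use the following networks.

**Definition 1** (Cycle–source network). *Take disjoint sets $K_1,\dots,K_q$, each with at least two elements, and nonempty subsets $\Gamma_1,\dots,\Gamma_r$ of their union, called groups. Arrange each $K_i$ in a directed cycle, and let $v^+$ be the successor of $v$. For each group $\Gamma_j$, add a source $s_j$ with edges to all $v^+$, $v\in\Gamma_j$. Write $\hat\Gamma_j=\Gamma_j\cup\{s_j\}$.* □

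The sinks of this network are the $K_i$, and each $\hat\Gamma_j$ is a contraction. An unmeasured cycle vertex can only be matched to its successor. Hence a set is feasible exactly when it meets every $K_i$ and the unmeasured sources can be assigned distinct measured vertices of their own groups. If the groups are disjoint, a set is therefore $k$-robust exactly when it has $k+1$ elements in every $K_i$ and every $\hat\Gamma_j$.

# 4 MAIN RESULTS

Section 4.1 solves $\mathcal P_1$ for one sensor failure, and Section 4.2 solves it for one link failure. Section 4.3 treats $k$ sensor failures and $\mathcal P_2$.

## 4.1 Price with respect to sensor failure

By (2), the second step must supply a back-up in each $C_b$ and in each sink. The key observation is that any 1-robust set offers two candidates for each of these requirements, and that the candidates can be chosen to form a sparse graph.

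**Lemma 2.** *Let $R$ be 1-robust and let $B$ be any tip set. There are two-element sets $e_b\subseteq C_b\cap R$ for $b\in B$, two-element sets $e_K\subseteq K\cap R$ for the sinks $K$, and a coloring of $R$ with three colors such that the two elements of each pair have different colors.* □

Discarding one color leaves a candidate for every requirement. This leads to the price of an arbitrary seed.

**Theorem 1.** *Every seed $F$ satisfies*

$$\sigma_1(F)\le p+\tfrac23\sigma_1\le\tfrac53\sigma_1.$$

*The constant $5/3$ cannot be decreased.* □

If the state digraph is strongly connected, the best seed loses nothing, for any $k$. Indeed, an optimal $k$-robust set contains a tip set. That tip set is a seed if it is nonempty, and otherwise any single vertex is a seed. With several sinks, however, minimality can force a choice that no optimal robust set makes.

**Theorem 2.** *Some seed $F$ satisfies*

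$$\sigma_1(F)\le\sigma_1+\tfrac13q\le\tfrac76\sigma_1.$$

*The constant $7/6$ cannot be decreased. Moreover, given any 1-robust set $R$, one can compute in polynomial time a 1-robust set that contains a seed and has at most $|R|+q/3$ elements.* □

The ratios in Theorems 1 and 2 refer to an exact second step. The next result makes both steps efficient. Its ratio is below what an arbitrary seed can guarantee even with an exact second step.

**Theorem 3.** *One can compute in polynomial time a seed $F$ and a 1-robust set $R\supseteq F$ with $|R|\le\frac32\sigma_1$.* □

## 4.2 Price with respect to link failure

For sensor failures, every sink needs two sensors, which limits the relative damage done by one misplaced sensor. For link failures, one well-placed sensor per sink may suffice, and every seed may put it in the wrong place.

**Theorem 4.** *Every seed $F$ satisfies $\lambda(F)\le2\lambda$. For every $m\ge1$, there is a network with $\lambda\le m+2$ in which every seed satisfies $\lambda(F)\ge2m$.* □

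Thus the worst-case price for one directed link failure is 2, however the seed is chosen.

## 4.3 Extension to multiple sensor failures

When all back-ups are added in one step, the price of the best seed tends to 1 as $k$ grows.

**Theorem 5.** *For $k\ge1$, let $\pi_k$ be the supremum, over all networks, of $\min_F\sigma_k(F)/\sigma_k$, where $F$ ranges over the seeds. Then*

$$1+\frac{k}{(k+1)(2k+1)}\ \le\ \pi_k\ \le\ 1+\frac1{k+1}.$$

□

One might expect successive upgrades to behave almost as well. They do in the analogous problem of choosing a $(k+1)$-edge-connected spanning subgraph of an $N$-vertex graph. There each minimum upgrade adds a forest, while the optimum has at least $(k+1)N/2$ edges, so the ratio is below 2. For observability, the trivial bound $k+1$ turns out to have the right order.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For every $k\ge1$, there is a connected undirected network that has a $k$-robust set and in which every upgrade sequence satisfies*

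$$|F_k|\ge c\,k\,\sigma_k.$$

□

In these networks, a single upgrade from the best seed is exactly optimal, by the observation preceding Theorem 2. The loss is caused entirely by planning one failure ahead. The result is asymptotic: the proof gives $c=1/160000$, and we have not tried to improve this value.

The construction offers the designer two purchases of comparable size. The cheaper one raises the tolerance by one, and the dearer one raises it by $\Omega(k)$. A small part of the dearer purchase achieves nothing, so $\Omega(k)$ consecutive upgrades all choose the cheaper one. This is arranged through many small circuits that pass through a common element, while all circuits that avoid such elements are substantially larger. That feature resembles the locally dense codes of Dumer, Micciancio and Sudan [9], although we use none of their results.

# 5 ILLUSTRATIVE EXAMPLE

Consider the cycle–source network with $m$ layers in which layer $i$ has the three sinks

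$$\{a_1^i,a_2^i,y^i\},\qquad\{b_1^i,c_1^i\},\qquad\{b_2^i,c_2^i\}$$

and the three groups

$$\{a_1^i,b_1^i\},\qquad\{a_2^i,b_2^i\},\qquad\{y^i,c_1^{i+1},c_2^{i+1}\}.$$

In the last layer, the third group is just $\{y^m\}$. Let $s$ be its source.

## 5.1 The seed

The set $F$ of all $b$- and $y$-vertices is feasible and has one element per sink, so $p=3m$. Any seed must serve one sink and one group with each of its sensors. The vertices $c_1^1,c_2^1$ lie in no group, so a seed contains $b_1^1,b_2^1$. This excludes $a_1^1,a_2^1$ and forces $y^1$, which in turn excludes $c_1^2,c_2^2$. Continuing in this way shows that $F$ is the only seed.

## 5.2 The robust solutions

In each layer, a 1-robust set contains all four $b$- and $c$-vertices and one further sensor for each of the first two groups. It also contains $y^m$ and $s$. The set $R$ consisting of $y^m$, $s$ and all $a$-, $b$- and $c$-vertices meets this count and is 1-robust. Hence $\sigma_1=6m+2$.

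The vertices $y^1,\dots,y^{m-1}$ of the seed contribute nothing to this count, so $\sigma_1(F)=7m+1$.

## 5.3 Discussion of Results

For $m=2$, the network has 20 states, and the two-step design needs 15 sensors where 14 suffice. As $m$ grows, the ratio tends to $7/6$.

The set $R$ contains the feasible solution formed by $y^m$ and all $a_1^i,b_2^i,c_1^i$, which has $p+1$ elements. In this network, saving one sensor in the first step therefore costs $m-1$ sensors in the end.

# 6 CONCLUSIONS AND FURTHER RESEARCH

For one sensor failure, committing to a minimum placement has a worst-case price of $5/3$, which a good choice reduces to $7/6$. For one link failure, no choice improves on 2 in the worst case. For many sensor failures, the number of stages matters more than the first placement: one exact upgrade is always within a factor of 2, whereas $k$ exact upgrades can lose a factor of order $k$.

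We have not determined $\pi_k$ for $k\ge2$, or the best constant in Theorem 6. It would also be useful to know how the price in Theorem 2 decreases when the first placement may exceed the minimum by a given fraction.

# 7 APPENDIX

*Proof of Lemma 2:* Let $B'\subseteq B$ be nonempty, and put $S=\bigcup_{b\in B'}C_b$. The set $S\setminus B$ is independent and spans $S$, so $S$ has rank $|S|-|B'|$. Choose $x\in S\cap R$. Since $R-x$ is feasible, $S\setminus(R-x)$ is independent. Comparing sizes gives

$$|S\cap R|\ge|B'|+1. \tag{3}$$

We now choose the pairs $e_b$ to form a forest, as in a theorem of Lovász [10]. Let $E_b$ be the edge set of the complete graph on $C_b\cap R$. Applying (3) to each connected component shows that $\bigcup_{b\in B'}E_b$ contains a forest with at least $|B'|$ edges, for every $B'\subseteq B$. Rado's theorem [8] states that a family of sets in a matroid has an independent transversal if the union of any $j$ of them has rank at least $j$. It yields distinct edges $e_b\in E_b$ that form a forest.

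Choose the pairs $e_K$ arbitrarily. They form a matching, because the sinks are disjoint. In the union of a forest and a matching, every subgraph on $v\ge1$ vertices has fewer than $3v/2$ edges, and hence a vertex of degree at most two. Such a graph is 3-colorable by the greedy method. ■

*Proof of Theorem 1:* Let $R$ be an optimal 1-robust set. Fix a tip set $B\subseteq F$ and apply Lemma 2.

Give each requirement in (2) an *anchor* in $F$: the anchor of $C_b$ is $b$, and the anchor of a sink $K$ is any element of $F\cap K$. If the pair of a requirement contains its anchor, call the other element of the pair a *partner*. Each vertex anchors at most two requirements, so there are at most $2|F\cap R|$ partners.

For a color class $D$, let $R_D$ consist of $F$, $R\setminus D$ and all partners. If the pair of a requirement avoids its anchor, then one element of the pair lies outside $D$. Otherwise, the partner lies in $R_D$. In both cases, $R_D$ contains the anchor and a second element of the requirement, so $R_D$ is 1-robust by (2). Summing over the three colors,

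$$\sum_D|R_D|\le3|F|+2|R\setminus F|+2|F\cap R|=3p+2\sigma_1.$$

This proves the upper bound, since $p\le\sigma_1$.

For tightness, take the cycle–source network with sinks $\{a_i,c_i,z_i\}$ for $1\le i\le m$ and $\{b_1,\dots,b_m,z_0\}$, and with the $3m$ groups

$$\{a_i,b_i,z_i\},\ \{b_i,c_i\}\quad(i\le m),\qquad\{c_i,a_{i+1}\}\quad(i<m),\qquad\{c_m,z_0\}.$$

There are $3m$ sources, so every feasible solution has at least $3m$ elements. Let $F$ consist of $z_0,\dots,z_m$ and the sources of the groups that contain no $z$-vertex. It is feasible and has $3m$ elements, so it is a seed.

The $3m$ consecutive pairs of the sequence $a_1,b_1,c_1,a_2,\dots,c_m,z_0$ lie in the $3m$ groups, one in each. After any one term is removed, the groups can still be assigned distinct remaining terms. Each sink contains at least two terms. Hence $\sigma_1\le3m+1$.

For each $i$, consider the sink $\{a_i,c_i,z_i\}$ and the contractions $\hat\Gamma$ of the groups $\{a_i,b_i,z_i\}$ and $\{b_i,c_i\}$. Each of these three sets contains exactly one element of $F$, and no vertex lies in all three. They therefore require at least two additional sensors. The sets for different $i$ are disjoint, so $\sigma_1(F)\ge5m$. ■

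*Proof of Theorem 2:* Let $R$ be 1-robust. Choose a seed $F$ that minimizes $|F\setminus R|$, put $Y=F\setminus R$, and fix a tip set $B\subseteq F$. Call an element of $F$ *lone* if it is the only element of $F$ in some sink.

*(i) Every $y\in Y$ is lone.* Suppose that $y$ is not lone. If $y\notin B$, then $F-y$ is feasible, which is impossible. If $y\in B$, choose $x\in C_y\cap R$. Then $F-y+x$ contains a tip set and meets every sink. It is thus a seed with fewer elements outside $R$, a contradiction.

Write $K(y)$ for the sink containing $y\in Y$.

*(ii) If $y\in Y$, $b\in B$ and $x\in R\cap K(y)\cap C_b$, then $b$ is lone.* Otherwise $b\in R$ by (i), and $F-b+x$ is a seed with the same elements outside $R$. In this seed $y$ is not lone, which contradicts (i) applied to it.

Apply Lemma 2, and let $Z=\bigcup_{y\in Y}e_{K(y)}$. By (i), $|Z|=2|Y|$ and $Z\cap F=\emptyset$. Call $x\in Z$ *reserved* if $e_b=\{b,x\}$ for some $b\in B$. Such a $b$ lies in $R$ and is lone by (ii). There are at most $q$ lone elements, and $|Y|$ of them lie outside $R$. So at most $q-|Y|$ elements are reserved, and at least $3|Y|-q$ elements of $Z$ are not.

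Let $D$ be a largest color class among the unreserved elements of $Z$. Then $|D|\ge|Y|-q/3$. The set

$$R'=(R\setminus D)\cup Y$$

contains $F$ and has at most $|R|+q/3$ elements. We check (2).

- For $b\in B$, the set $R'$ contains $b$. If $b\notin e_b$, one element of $e_b$ lies outside $D$. If $b\in e_b$, the other element of $e_b$ is reserved or lies outside $Z$, so it is not in $D$.
- For $y\in Y$, the set $R'$ contains $y$ and at least one element of $e_{K(y)}$.
- Every other sink $K$ is disjoint from $D$, so $e_K\subseteq R'$.

Thus $R'$ is 1-robust. Taking $R$ optimal and using $\sigma_1\ge2q$ gives the upper bound. Section 5 shows that it is tight.

For the algorithm, only (i) and (ii) are needed. Start from any seed [2]. Whenever (i) or (ii) fails, at most two of the exchanges above decrease $|F\setminus R|$, so this happens at most $p$ times. The circuits $C_b$ are found by bipartite matching, the forest by matroid intersection, and the coloring greedily. ■

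*Proof of Theorem 3:* We use the following result of Wang and Dong [6, Algorithm 3.4 and Theorem 3.5], transposed to sensors. Suppose that $P$ has minimum size among the sets that meet every circuit and have two elements in every sink. Then a 1-robust superset of $P$ with at most $\frac32\sigma_1$ elements can be computed in polynomial time. It suffices to find such a $P$ that contains a seed.

For $h\in\{1,2\}$, consider the independent sets $U$ with $|U\cap K|\le|K|-h$ for every sink $K$. They correspond to the integral flows in the following network.

- The flow source has an arc of capacity $|K|-h$ to a node for each sink $K$. That node has unit arcs to the left copies of the vertices of $K$.
- The flow source has unit arcs to the left copies of all other vertices.
- Each state edge $(x,x')$ gives an arc from the left copy of $x$ to the right copy of $x'$. Each right copy has a unit arc to the flow target.

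Compute a maximum flow for $h=2$, with corresponding set $U_2$. Raise the capacities to those for $h=1$, and augment along simple paths to a maximum flow, with set $U_1$. A simple augmenting path never decreases the flow on an arc leaving the flow source. So $U_1$ has at least as many elements as $U_2$ in each sink, and also outside the sinks.

Choose $U'\subseteq U_1$ with exactly the same counts as $U_2$. Then $F=\mathcal X\setminus U_1$ is a seed, and $P=\mathcal X\setminus U'$ contains $F$ and has the required minimum size. ■

*Proof of Theorem 4:* The upper bound was noted in Section 2. For the lower bound, take for $1\le i\le m$ a vertex $x_i$ and sets $Y_i=\{y_i,y_i',y_i''\}$ and $S_i=\{s_i,s_i'\}$. The edges are as follows.

- The vertex $x_i$ points only to $y_i$.
- Each vertex of $Y_i$ points to $x_i$, $y_i'$ and $y_i''$.
- Each vertex of $S_i$ points to $s_i$ and $x_i$, and also to $y_{i+1}$ if $i<m$.

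The sinks are the sets $Y_i\cup\{x_i\}$. The sets $S_i\cup Y_i\cup\{x_{i+1}\}$, with the last term omitted for $i=m$, are $m$ disjoint contractions. The set $\{y_1,\dots,y_m\}$ is feasible, by the matching $x_i\to y_i$, $y_i'\to y_i'$, $y_i''\to y_i''$, $s_i\to s_i$, $s_i'\to x_i$.

Hence $p=m$, and each element of a seed lies in a sink and in one of these contractions, with exactly one element in each. Since $x_1$ lies in none of the contractions, a seed meets $Y_1$. It then avoids $x_2$, so it meets $Y_2$, and so on. Thus no seed contains any $x_i$. Every $l$-robust set contains all the $x_i$, because each has only one outgoing edge. This gives $\lambda(F)\ge2m$.

Now measure $\{x_1,\dots,x_m\}\cup S_m$. Each $Y_i$ is completely joined to $\{x_i,y_i',y_i''\}$, and each $S_i$ with $i<m$ is completely joined to $\{s_i,y_{i+1}\}$. These target sets are disjoint, and each block retains a perfect matching after any one edge fails. Every unmeasured vertex also has two edge-disjoint paths to measured vertices. So this set is $l$-robust, and $\lambda\le m+2$. ■

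*Proof of Theorem 5:* Let $R$ be an optimal $k$-robust set, and choose a seed $F$ that minimizes $|F\setminus R|$. By (i) in the proof of Theorem 2, we have $|F\setminus R|\le q\le\sigma_k/(k+1)$. The set $F\cup R$ gives the upper bound.

For the lower bound, we generalize Section 5. Let $1\le i\le m$, $1\le u\le k$ and $1\le v\le k+1$. Take the cycle–source network with sinks

$$A_u^i=\{y_u^i\}\cup\{a_{uv}^i\}_v,\qquad B_v^i=\{b_v^i\}\cup\{c_{uv}^i\}_u$$

and disjoint groups

$$P_v^i=\{b_v^i\}\cup\{a_{uv}^i\}_u,\qquad Q_u^i=\{y_u^i\}\cup\{c_{uv}^{i+1}\}_v\quad(i<m).$$

The group $Q_u^m$ consists of $y_u^m$ and $k-1$ new vertices, which are also added to $A_u^m$.

The $a$-, $b$- and $c$-vertices, together with the sets $\hat Q_u^m$, form a $k$-robust set. Therefore

$$\sigma_k\le m(k+1)(2k+1)+k(k+1).$$

There are equally many sinks and groups, and the $b$- and $y$-vertices meet each exactly once. So every element of a seed lies in a sink and in a group, with exactly one element in each. The $c$-vertices of layer 1 lie in no group. By induction on $i$, every seed contains all $b_v^i$ and all $y_u^i$ with $i<m$.

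A $k$-robust superset of a seed has $(k+1)^2$ elements per layer in the sinks $B_v^i$. It has at least $k$ elements in each $\hat P_v^i-b_v^i$, and it contains the $k(m-1)$ vertices $y_u^i$ with $i<m$. These sets are disjoint, so

$$\sigma_k(F)\ge m(k+1)(2k+1)+k(m-1).$$

Letting $m\to\infty$ completes the proof. ■

The proof of Theorem 6 needs an auxiliary graph. For a set $J$ of edges, let $V(J)$ be the set of their endpoints, and call $|J|-|V(J)|$ the *excess* of $J$.

**Lemma 3.** *For every integer $g\ge4$ and every $L>0$, there are an integer $W\in[g,5g]$ and a simple graph $G$ of minimum degree at least two, with $N$ vertices and $M\ge LN$ edges, such that:*

*(a) an edge set of excess at least 1 has at least $W-1$ endpoints, and an edge set of excess at least 2 has at least $6W/5-2$ endpoints;*

*(b) after the deletion of any $M/2$ or fewer edges, some $W$ of the remaining edges have exactly $W-1$ endpoints.* □

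*Proof of Lemma 3:* For a graph $G$, let $W(G)$ be the least size of an edge set of positive excess. Deleting one edge lowers the excess by at most one. So a smallest such set has excess exactly 1, and it has minimum degree at least two.

For all large $N_0$, there is a graph $G_0$ with $N_0$ vertices, girth at least $g$ and at least $N_0^{1+1/g}$ edges, by the deletion method of Erdős [11]. As long as it is possible, obtain $G_{i+1}$ from $G_i$ by deleting at most half of its edges so that $W(G_{i+1})>W(G_i)$. Then $W(G_i)\ge g+i$.

Put $d=\lfloor2^{-3g-5}N_0^{1/g}\rfloor-1$, and take $N_0$ so large that $d\ge\max(L,3)$ and $(d-1)^{g+1}>N_0$. A graph on $N_0$ vertices with at least $dN_0$ edges has a subgraph of minimum degree at least $d$. Breadth-first search in that subgraph finds a cycle of length at most $2g+2$.

For $i\le3g+5$, the graph $G_i$ has at least $(d+1)N_0$ edges. We can therefore remove such cycles from it, one at a time, until more than $N_0$ edges have been removed. Two of the removed cycles share a vertex, and their union has positive excess. Thus $W(G_i)\le4g+4$, and the process stops at some $i\le3g+4$.

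Let $W$ be the value of the last graph, so that $g\le W\le4g+4\le5g$. This graph satisfies (b), because the process has stopped. Obtain $G$ from it by repeatedly deleting vertices of degree at most one. This removes at most $N_0$ edges, none of which lies in a smallest set of positive excess. Hence $W(G)=W$, property (b) persists, and $M\ge dN_0\ge LN$.

If $J$ has positive excess, any $|V(J)|+1$ of its edges also have positive excess. So $|V(J)|\ge W-1$.

For the second part of (a), we may assume that $J$ is inclusion-minimal with excess at least 2. Then it has excess exactly 2, minimum degree at least two, and no component that is a cycle. So $J$ is a subdivision of a multigraph with minimum degree at least three and excess 2. Such a multigraph has at most four vertices and six edges. Removing the longest subdivided edge leaves positive excess and at most $5|J|/6$ edges. Hence $|V(J)|=|J|-2\ge6W/5-2$. ■

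*Proof of Theorem 6:* Let $c=1/160000$. For $k<21000$ we have $ck<1$, and the complete graph on $k+1$ vertices suffices. So assume $k\ge21000$.

*Step 1: Parameters.* Put $g=\lfloor k/140\rfloor\ge150$. Take $G$ and $W$ from Lemma 3, with $L$ to be fixed below, and set

$$w=\lfloor k/W\rfloor-3,\qquad\beta=(w+2)W,\qquad t=\lfloor M/3\rfloor.$$

Then

$$25\le w\le138\le W,\qquad W\ge k/141,\qquad\beta+W\le k<\beta+2W=(w+4)W. \tag{4}$$

Choose a prime $\ell\ge\max(2W,\sqrt t)$ within a constant factor of this bound. Choose $t$ distinct *lines* of the form $\{(i,ui+v):1\le i\le2W\}$ with $u,v\in\mathbb Z_\ell$. Each line has $2W$ *points*, two lines share at most one point, and the lines have at most $2W\ell$ points in total.

*Step 2: The network.* We first build a bipartite graph $H$ on *rows* and *columns*. There are $w$ rows for each vertex of $G$, one row for each point on a chosen line, and $w$ *hub* rows. There are three kinds of columns, each with a *capacity*.

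- Each edge of $G$ gives $w$ *edge columns* of capacity 2. Each is adjacent to the hub rows and to all rows of the two endpoints.
- Each chosen line gives a *marker* of capacity $k+1$. It is adjacent to the hub rows and to the rows of its points.
- Each point gives a *point column* of capacity 1. It is adjacent only to the row of that point.

The number of rows is $\rho\le w(N+1)+2W\ell$. For fixed $k$, the ratio $\rho/M$ tends to zero as $L$ grows. Fix $L$ so large that $k\rho\le M/6$ and $t\ge\max(w,M/4)$.

To each column of capacity $\kappa$, attach $\kappa-1$ new paths of length two. The *class* of the column consists of the column and the far ends of these paths. The resulting connected undirected bipartite graph is our network.

The side containing the rows can be matched into the other side. Indeed, $G$ has minimum degree at least two, so its vertices can be assigned distinct incident edges, which takes care of the vertex rows. The hub rows are matched to markers, the point rows to point columns, and the middle vertices of the new paths to the far ends. The two sides have disjoint neighborhoods, so every circuit lies on the side containing the columns.

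By minimality, a circuit $C$ satisfies $|C|=|\mathcal N(C)|+1$, and every vertex of $\mathcal N(C)$ has at least two neighbors in $C$. Hence every circuit is a union of classes. Replacing columns by their classes leaves $|S|-|\mathcal N(S)|$ unchanged. So the circuits of the network correspond exactly to the circuits of $H$, meaning its minimal contractions among sets of columns. The only sink is the whole network, and it contains a circuit, since any $w+1$ markers together with their point columns form a contraction and $t\ge w+1$ for large $L$.

For a sensor set $F$, let $f(z)$ be the number of sensors in the class of the column $z$. By Lemma 1,

$$F\text{ is }j\text{-robust}\iff\sum_{z\in C}f(z)\ge j+1\text{ for every circuit }C\text{ of }H. \tag{5}$$

*Step 3: The circuits of $H$.* Let $C$ be a circuit with $\mu$ markers and $\eta$ edge columns, and let $J$ be the set of edges that have a column in $C$. Point columns alone form no contraction, so $\mathcal N(C)$ contains the hub rows. Also, $C$ has no more point columns than $\mathcal N(C)$ has point rows. Therefore

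$$w|J|+\mu\ \ge\ \eta+\mu\ \ge\ w|V(J)|+w+1. \tag{6}$$

There are three cases, in which we use (4) and Lemma 3(a).

- If $\mu\ge w+1$, counting point rows gives
$$|\mathcal N(C)|\ge2W(w+1)-\tbinom{w+1}2\ge\tfrac32(w+1)W\ge(w+4)W>k.$$
- If $\mu=0$, then $J$ has excess at least 2 by (6), so
$$|\mathcal N(C)|\ge w(6W/5-2)+w\ge(w+4)W>k.$$
- If $1\le\mu\le w$, then $J$ has excess at least 1 by (6), so
$$|\mathcal N(C)|\ge w(W-1)+w+2W=\beta,\qquad\eta\ge w(W-1)\ge2W.$$

We obtain three consequences. Call an edge column $z$ *doubled* if $f(z)=2$.

**(A)** *Let $j\le k$. If $f\ge1$ on all columns and $f\ge j+1-\beta$ on all markers, then $F$ is $j$-robust.* In the first two cases, $|C|>k$. In the third, $C$ contains a marker and at least $\beta$ other columns. So (5) holds.

**(B)** *We have $\sigma_k\le(2w+1)M$.* Take $f=2$ on edge columns and $f=1$ elsewhere. In the third case, the sum in (5) is at least $\beta+1+2W>k+1$, so this set is $k$-robust. It has at most $2wM+t+\rho\le(2w+1)M$ elements.

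**(C)** *If $F$ is $j$-robust and at most $M/2$ columns are doubled, then $f\ge j+1-\beta$ on every marker.* By Lemma 3(b), there are $W$ edges with $W-1$ endpoints and no doubled column. Take their $wW$ columns, any marker $z$, and the $2W$ point columns of its line. These $\beta+1$ columns have $w(W-1)+w+2W=\beta$ neighbors, so they contain a circuit. They carry at most $\beta+f(z)$ sensors, and the claim follows from (5).

*Step 4: Every upgrade sequence is expensive.* Let $F_0\subseteq\dots\subseteq F_k$ be an upgrade sequence. Let $f_j$ be the counts of $F_j$, and let $d_j$ be its number of doubled columns.

By (5), a seed has at most one sensor in each class, so $d_0=0$. The columns with $f_0=0$ contain no contraction, so there are at most $\rho$ of them. We prove by induction that $d_j\le j\rho$.

Suppose this holds for some $j<k$. By (C), every marker has $f_j\ge j+1-\beta$. Let $\Lambda$ be the set of markers for which equality holds. Add one sensor to the class of each marker in $\Lambda$, and then one to each class that is still empty. This respects the capacities, and the result is $(j+1)$-robust by (A). Since $F_{j+1}$ is a smallest upgrade,

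$$|F_{j+1}\setminus F_j|\le|\Lambda|+\rho. \tag{7}$$

In particular, $d_{j+1}\le j\rho+t+\rho\le M/2$. So (C) applies to $F_{j+1}$, and shows that the class of every marker in $\Lambda$ has received a new sensor. By (7), at most $\rho$ new sensors lie anywhere else. Hence $d_{j+1}\le d_j+\rho$, which completes the induction.

Finally, $d_k\le k\rho\le M/2$. By (C) and (4), every marker has $f_k\ge k+1-\beta>W$. Thus $|F_k|\ge tW\ge MW/4$, and (B) and (4) give

$$\frac{|F_k|}{\sigma_k}\ \ge\ \frac{W}{4(2w+1)}\ \ge\ \frac{k}{141\cdot4\cdot277}\ \ge\ ck.$$

■
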